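# Byzantine-Resilient and Nearly Efficient Distributed Fractional Bayesian Learning for Adaptive Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies agents that minimize a sum of private costs over a network while learning a common parameter from decision-dependent observations. Yang, Lei, Wen and Hong treated finite parameter sets using fractional Bayesian updates, chosen for robustness, and consensus on log-beliefs. We show that this combination is not robust for any choice of exponents, and that averaging damped fractional posteriors *linearly* is. The guarantee holds on every connected graph, for finite or continuous parameters, with arbitrarily dependent and misspecified observations, and against an adversary who forges messages on links of its choice in every round. The long-run mean squared decision error is $O(\Delta+\tau\epsilon)$, where $\Delta$ is the squared Hellinger misspecification, $\epsilon$ is the weight of the attacked links, and $\tau$ is the mixing time. No algorithm can improve either term in general, and the agents need not know $\Delta$ or $\epsilon$. Robustness costs little: in regular models without faults, every agent's estimate is asymptotically normal, with covariance at most $4/3$ times the centralized Cramér–Rao bound when the exponent is $1/2$. Finally, we show that the guarantee fails for the standard Bayesian exponent.

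## I. Introduction

### A. Backgrounds and Motivations

In *prediction while optimization*, agents learn a model from the feedback to their decisions and optimize that model at the same time. Yang, Lei, Wen and Hong [1] gave a general distributed formulation. Their agents raise the likelihood to a fractional power, average log-beliefs, and take gradient steps on belief-averaged costs. They proved convergence for a finite parameter set and a correct model, and left continuous parameters open.

They motivate the fractional power by robustness to misspecification, and log-belief consensus by speed. However, under log-belief consensus the power only rescales the log-likelihood increments, so a large outlier or a forged message keeps unbounded influence.

We ask whether a distributed fractional Bayesian rule can tolerate a wrong model and dishonest neighbors, yet use clean data almost as well as a central statistician. It can, provided the beliefs are averaged linearly.

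### B. Problem Formulation and Challenges

As in [1], $N$ agents seek the solution $x_*$ of
$$
\min_{x\in X}\ J(x,\theta_*),\qquad J(x,\theta)=\frac1N\sum_{i=1}^N J_i(x,\theta). \tag{1}
$$
Here $X\subset\mathbb R^d$, and the unknown $\theta_*$ lies in a standard Borel space $\Theta$ with prior $\pi$. Agent $i$ knows its own cost $J_i$ and its own jointly measurable likelihood $f_i(y|x,\theta)$. In round $t$ it plays $x_i^t$ and observes $y_i^t$, for example a noisy value of its cost. Communication uses a weight matrix $W=[w_{ij}]$.

We write $q[\phi]=\int\phi\,dq$, and a bar denotes an average over agents. The $\sigma$-field $\mathcal F_t$ contains everything that precedes the observations of round $t$, and $\mathbb E_t=\mathbb E[\,\cdot\,|\mathcal F_t]$. Two kinds of faults are allowed.

*Faulty observations.* Given $\mathcal F_t$, the observation $y_i^t$ has an arbitrary density $p_i^t$, which may depend on the past. Observations of different agents may be dependent. With $H^2(p,f)=1-\int\sqrt{pf}$, put
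$$
h_i^t(\theta)=H^2\big(p_i^t,f_i(\cdot|x_i^t,\theta)\big),\qquad \Delta_T=\frac1T\sum_{t<T}\mathbb E\,\bar h^t(\theta_*).
$$
If each observation is an outlier with probability $\delta$, or a fraction $\delta$ of the sensors is broken, then $\Delta_T\le\delta$.

*Forged messages.* After seeing the observations of round $t$, an adversary selects a set $\mathcal B_t$ of edges between distinct agents. It replaces the messages crossing these edges by arbitrary ones. Put
$$
\epsilon_t=\frac1N\sum_i\ \sum_{j:\{i,j\}\in\mathcal B_t}w_{ij},\qquad \mathcal E_T=\frac1T\sum_{t<T}\mathbb E\,\epsilon_t .
$$
A Byzantine agent can be viewed as a correct agent all of whose edges are attacked. Under Assumption 1 below, $F$ Byzantine agents give $\epsilon_t\le F/N$, wherever they are placed and however they move between rounds.

There are three challenges. First, likelihood ratios are unbounded, so the usual log-likelihood analysis does not apply. Second, all neighbors of an agent may be Byzantine, so trimming cannot protect it. Third, linearly averaged beliefs have no product form, so their asymptotic accuracy does not follow from classical posterior expansions.

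### C. Related Works

Coupled Bayesian learning and decision making with a correct model is studied in [1], and with a single common belief in [2], [3].

In social learning, linear consensus goes back to [4], [5]. Log-belief consensus is analyzed in [6], [7], and its Gaussian limit for continuous parameters in [8]. Under misspecification it selects a Kullback–Leibler minimizer [7], which small contamination can move far. For finitely many hypotheses and a correct model, it has a better error exponent than linear consensus [9].

The closest work on forged messages is that of Su and Vaidya [10] and Mitra, Richards and Sundaram [11]. They obtain exact learning at every honest agent. They require finitely many hypotheses, a correct model, a known bound on the number of faults (in total or per neighborhood), and matching graph redundancy. We drop these requirements and allow a small fraction of agents to be misled, which is then unavoidable. This relaxation comes from almost-everywhere agreement [12], [13].

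The closest work on faulty observations is the $\rho$-posterior of Baraud and Birgé [14] and its variant by Khribch and Alquier [15]. These satisfy Hellinger oracle inequalities. They are centralized batch procedures for independent data, built from comparisons between pairs of parameters. Our Lemma 2 uses their idea that a bounded function of a likelihood ratio can control Hellinger distances.

**Table I. Comparison with previous studies**

| Work | Parameter set | Observations | Forged messages | Network |
|---|---|---|---|---|
| [1] | finite | correct model, decision-dependent | none | connected |
| [10], [11] | finite | correct model, i.i.d. | known bound | redundant |
| [14], [15] | general | misspecified, independent | not applicable | centralized |
| This paper | general | misspecified, dependent | unknown amount, mobile | connected |

### D. Main Contribution

1. We prove a Hellinger oracle inequality for linear consensus of fractional posteriors on every connected graph, with both kinds of faults and no regularity assumption on the model (Theorem 1). For finite $\Theta$, a bounded-degree expander tolerates a linear number of arbitrarily placed Byzantine agents (Corollary 1).
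2. We bound the error of the last decision, for finite and continuous parameters (Theorem 2). Its dependence on both kinds of faults is optimal in the worst case (Proposition 3).
3. We find the exact limit law of the same algorithm when there are no faults (Theorem 3). With exponent $\gamma$, every agent has efficiency at least $1-\gamma^2$ relative to an estimator holding all the data, whatever the topology.
4. We show that Theorem 1 fails under log-belief consensus for all exponents, and under linear consensus for exponent one (Propositions 1 and 2).

## II. Algorithm and Assumptions

### A. Algorithm Design

Fix $\gamma\in(0,1)$ and put $\gamma_0=\min(\gamma,1-\gamma)$. The constants $\tau,\rho_w,\mu,G$ are defined in Section II-B. Let $\Pi_X$ be the projection onto $X$, and let $\operatorname{sgn}(z)=z/|z|$ with $\operatorname{sgn}(0)=0$.

> **Algorithm 1: Fractional Bayesian Learning with Linear Consensus**
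>
> **Initialization:** $q_i^0=\pi$, $x_i^0\in X$, $\lambda=\frac1{4\tau}$, $\kappa=\frac{4G}{1-\rho_w}$, $\alpha_t=\frac2{\mu(t+2)}$.
>
> **Local update:** Agent $i$ observes $y_i^t$ and forms
> $$r_i^t(\theta)=\frac{f_i(y_i^t|x_i^t,\theta)^\gamma}{q_i^t[f_i(y_i^t|x_i^t,\cdot)^\gamma]},\qquad v_i^t=1-\lambda+\lambda r_i^t,\qquad u_i^t=v_i^t\,q_i^t. \tag{2}$$
> If the denominator is $0$ or $\infty$, it sets $r_i^t=1$.
>
> **Communication:** It sends $(u_i^t,x_i^t)$ to its neighbors. From neighbor $j$ it receives a probability measure $\hat u_{ij}^t$ and a vector $\hat x_{ij}^t$. These equal $(u_j^t,x_j^t)$ if $j=i$ or $\{i,j\}\notin\mathcal B_t$.
>
> **Belief update:**
> $$q_i^{t+1}=\sum_jw_{ij}\hat u_{ij}^t. \tag{3}$$
>
> **Decision update:**
> $$x_i^{t+1}=\Pi_X\Big(x_i^t-\alpha_t\Big\{q_i^t[\nabla J_i(x_i^t,\cdot)]+\kappa\sum_jw_{ij}\operatorname{sgn}(x_i^t-\hat x_{ij}^t)\Big\}\Big). \tag{4}$$

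**Remark 1.** The message $u_i^t$ is a mixture of the current belief and the fractional posterior [16]. For $\gamma=1$, this damping is the step of Newton's recursion [17] and of Soft-Bayes [18]. The telescoping of a log-belief potential below also follows [18].

**Remark 2.** Under (3), a forged message adds nonnegative mass. It can dilute the weight of a good parameter by a bounded factor, but cannot veto it. No message is trimmed or tested.

**Remark 3.** The sign term in (4) is the total-variation penalty of [19], [20]. We use it because decision messages can also be forged. The results on beliefs in Section III-A hold for any adapted decisions.

### B. Assumptions

**Assumption 1 (Graph and Mixing).** The graph is connected, and $W$ is symmetric and stochastic with $w_{ii}\ge1/2$. Let $\rho_w<1$ be the spectral radius of $W-\mathbf 1\mathbf 1^\top/N$. The integer $\tau\ge1$ and the number $\eta$ satisfy one of the following:

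(a) every entry of $W^\tau$ is at least $1/(2N)$, and $\eta=0$;

(b) $|\Theta|=M<\infty$, $\tau\ge1/(1-\rho_w)$, and $\eta=M\rho_w^{2\tau}/2$.

Case (a) always holds with $\tau=\lceil\log(2N)/(1-\rho_w)\rceil$. Case (b) removes the dependence on $N$. Theorem 1 needs no other assumption.

For vectors $q=(q_i)$ of probability measures and $h=(h_i)$ of functions $\Theta\to[0,1]$, write $\langle q,h\rangle=\frac1N\sum_iq_i[h_i]$.

**Lemma 1.** Under Assumption 1, $1/(1-\rho_w)\le2\tau$. For all such $q,h$ and all $x_1,\dots,x_N\in\mathbb R^d$,
$$
\langle q,W^\tau h\rangle\ge\tfrac12\bar q[\bar h]-\eta,\qquad \sum_{i,j}w_{ij}|x_i-x_j|\ge(1-\rho_w)\sum_i|x_i-\bar x|. \tag{5}
$$

*Proof.* In case (a), $2W^\tau-\mathbf 1\mathbf 1^\top/N$ is stochastic, so $\frac12\le1-\rho_w^\tau\le\tau(1-\rho_w)$. The first inequality in (5) is immediate.

In case (b), the numbers $q_i(\theta)$ and $h_i(\theta)$ lie in $[0,1]$. Hence the contribution of each $\theta$ to $\langle q,W^\tau h\rangle$ differs from $\bar q(\theta)\bar h(\theta)$ by at most
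$$
\rho_w^\tau\sqrt{\bar q(\theta)\bar h(\theta)}\le\tfrac12\bar q(\theta)\bar h(\theta)+\tfrac12\rho_w^{2\tau}.
$$
Sum over $\theta$.

For the second inequality, start from $\sum_{i,j} w_{ij}(z_i-z_j)^2\ge\frac{1-\rho_w}N\sum_{i,j}(z_i-z_j)^2$ with $z_i=\mathbf 1\{e^\top x_i>b\}$. Integrating over $b\in\mathbb R$ and unit vectors $e$ turns each $(z_i-z_j)^2$ into the same multiple of $|x_i-x_j|$. Finally, $\frac1N\sum_j|x_i-x_j|\ge|x_i-\bar x|$. ∎

**Assumption 2 (Function Properties).** $X$ is compact and convex with diameter $R$. Each $J_i(\cdot,\theta)$ is differentiable and $\mu$-strongly convex on $X$, with $|\nabla J_i|\le G$ for some $G>0$.

**Assumption 3 (Collective Identifiability).** For all $i$, $\theta$ and $x_1,\dots,x_N\in X$,
$$
|\nabla J_i(x_*,\theta)-\nabla J_i(x_*,\theta_*)|^2\le\frac KN\sum_jH^2\big(f_j(\cdot|x_j,\theta),f_j(\cdot|x_j,\theta_*)\big). \tag{6}
$$

No single agent has to identify $\theta_*$. For finite $\Theta$, (6) follows from the identifiability and continuity assumptions of [1] and the compactness of $X$.

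The last assumption is used only in Section III-C.

**Assumption 4 (Regular Model without Faults).**

1. No message is forged. Given $\mathcal F_t$, the $y_i^t$ are independent with densities $f_i(\cdot|x_i^t,\theta_*)$.
2. $\Theta\subset\mathbb R^n$ is compact and convex, $\theta_*$ and $x_*$ are interior points, $\pi$ has a positive $C^3$ density, and $\nabla J_i$ is $C^2$ in $(x,\theta)$.
3. $\log f_i(y|x,\cdot)$ is finite and $C^3$. Its derivatives of orders one to three are bounded on $\Theta$ by $Z_i(y,x)$, where $\sup_x\int e^{c_0Z_i^2}f_i(\cdot|x,\theta_*)<\infty$ for some $c_0>0$. The Fisher matrix $\mathcal I_i(x)$ at $\theta_*$ is Lipschitz in $x$.
4. Inequality (6) holds with $|\theta-\theta_*|^2$ on its left side.

Item 3 holds for smooth costs observed in Gaussian noise. It permits differentiation under the integral sign, so the usual score identities hold and $h_i^t(\theta)\le C|\theta-\theta_*|^2$. By item 4, $\mathcal I=\frac1N\sum_i\mathcal I_i(x_*)$ is positive definite.

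## III. Convergence Analysis

We first bound the error of the beliefs, then that of the decisions. We then find the exact asymptotics without faults.

### A. Belief Convergence

Define
$$
\ell_t=\langle q^t,h^t\rangle,\qquad \mathcal L_t=\bar q^t[\bar h^t],\qquad \psi_t=\frac1N\sum_iq_i^t\Big[\big(\sqrt{r_i^t}-1\big)^2\Big].
$$
The local loss $\ell_t$ tests each belief against its owner's data. The global loss $\mathcal L_t$ tests each belief against the data of all agents, and is the quantity we want to bound. The term $\psi_t$ measures how far the observations move the beliefs.

**Lemma 2.** Fix $i,t$ and omit these indices. For every probability measure $\nu\ll q$,
$$
\mathbb E_t\,\nu[1-1/v]\ge\lambda\big(2\gamma_0\,q[h]-6\nu[h]\big),\qquad \mathbb E_t\,q\big[(\sqrt r-1)^2\big]\le8q[h].
$$

*Proof.* Write $f_\theta=f(\cdot|x,\theta)$ and $a(\theta)=(f_\theta(y)/p(y))^\gamma$. The function $b\mapsto1-\int f_\theta^bp^{1-b}$ is concave and nonnegative on $(0,1)$, and equals $h(\theta)$ at $1/2$. It therefore lies between $2\min(b,1-b)h(\theta)$ and $2h(\theta)$. Together with $|z^\gamma-1|\le|z-1|$ for $z\ge0$, this gives
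$$
\mathbb E_t(1-a)\ge2\gamma_0h,\qquad \mathbb E_t(1-\sqrt a)\le2h,\qquad \mathbb E_t(\sqrt a-1)^2\le2h. \tag{7}
$$
In particular $q[a]<\infty$ almost surely.

Suppose $q[a]>0$, so that $r=a/q[a]$. Put $z=(1-\lambda)q[a]+\lambda a$. Then $1-1/v=\frac\lambda{1-\lambda}(a/z-1)$. Since $a/z\ge2\sqrt a-z$,
$$
1-\frac1v\ge\lambda(1-q[a])+\frac\lambda{1-\lambda}\Big\{\lambda(1-a)-2(1-\sqrt a)\Big\}. \tag{8}
$$
Moreover, $\sqrt r$ is the normalization of $\sqrt a$ in $L^2(q)$, and the constant $1$ is a unit vector. The triangle inequality gives
$$
q\big[(\sqrt r-1)^2\big]\le4q\big[(\sqrt a-1)^2\big]. \tag{9}
$$
If $q[a]=0$, then $r=1$ and $a=0$ $q$-almost everywhere, so (8) holds $q$-almost everywhere and (9) is trivial.

Take expectations in (8) and (9), and use (7) and $\lambda\le1/4$. ∎

The next lemma shows that a forged message costs only in proportion to the weight of its edge.

**Lemma 3.** Let Assumption 1 hold and $\mathrm{KL}(\nu\|\pi)<\infty$. On every sample path, $\nu\ll q_i^t$ for all $i,t$, and
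$$
\sum_{t<T}\frac1N\sum_i\nu[1-1/v_i^t]\le\mathrm{KL}(\nu\|\pi)+2\sum_{t<T}\epsilon_t .
$$

*Proof.* Put $\Phi_t=\frac1N\sum_i\mathrm{KL}(\nu\|q_i^t)\ge0$. It is finite because $q_i^{t+1}\ge\frac38q_i^t$.

Let $\epsilon_{i,t}$ be the total weight of the attacked edges at agent $i$. Form $\tilde W$ from $W$ by deleting the attacked edges and adding $\epsilon_{i,t}$ to the $i$th diagonal entry. Then $\tilde W$ is symmetric and stochastic, and $\tilde w_{ii}\le(1+2\epsilon_{i,t})w_{ii}$. Dropping the forged terms in (3) gives
$$
q_i^{t+1}\ge(1+2\epsilon_{i,t})^{-1}\sum_j\tilde w_{ij}u_j^t .
$$
By convexity of the divergence,
$$
\mathrm{KL}(\nu\|q_i^{t+1})\le2\epsilon_{i,t}+\sum_j\tilde w_{ij}\big(\mathrm{KL}(\nu\|q_j^t)-\nu[\log v_j^t]\big).
$$
Averaging over $i$ yields $\Phi_{t+1}\le\Phi_t+2\epsilon_t-\frac1N\sum_i\nu[\log v_i^t]$. Sum over $t$ and use $\log v\ge1-1/v$. ∎

Lemmas 2 and 3 control the local loss. The agents need not reach consensus under attack, so the global loss requires a separate argument.

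**Lemma 4.** Under Assumption 1, with $k=\min(t,\tau)$, every sample path satisfies
$$
\mathcal L_t\le4\ell_t+\sum_{s=t-k}^{t-1}(3\lambda\psi_s+5\epsilon_s)+3\eta .
$$

*Proof.* For all vectors $h$ of $[0,1]$-valued functions simultaneously,
$$
|\langle q^{s+1},h\rangle-\langle u^s,Wh\rangle|\le\epsilon_s. \tag{10}
$$
We may thus apply (10) to functions built from $h^t$, even for $s<t$. Put $E=\sum_{s=t-k}^{t-1}\epsilon_s$. Since $u_i^s\ge(1-\lambda)q_i^s$ and $(1-\lambda)^k\ge3/4$, iteration gives
$$
\ell_t\ge\tfrac34\langle q^{t-k},W^kh^t\rangle-E.
$$
If $k=\tau$, apply Lemma 1. If $k=t<\tau$, all beliefs at time $t-k$ equal $\pi$, and the bracket equals $\pi[\bar h^t]$. In both cases,
$$
\bar q^{t-k}[\bar h^t]\le\tfrac83(\ell_t+E)+2\eta. \tag{11}
$$

Next, $r\le2+2(\sqrt r-1)^2$. Applying (10) with every component equal to $\bar h^t$ gives
$$
\bar q^{s+1}[\bar h^t]\le(1+\lambda)\bar q^s[\bar h^t]+2\lambda\psi_s+\epsilon_s .
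$$
Iterate from $t-k$ to $t$, use $(1+\lambda)^k\le4/3$, and insert (11). ∎

**Theorem 1.** Let Assumption 1 hold. For every model, every law of the observations, every adversary, every $T\ge1$ and every probability measure $\nu$ on $\Theta$,
$$
\frac1T\sum_{t<T}\mathbb E\mathcal L_t\le\frac{45}{\gamma_0}\left(\frac1T\sum_{t<T}\mathbb E\,\nu[\bar h^t]+\tau\mathcal E_T+\frac{\tau\,\mathrm{KL}(\nu\|\pi)}T\right)+3\eta. \tag{12}
$$

*Proof.* We may assume that the divergence is finite. Lemmas 2 and 3, with $\lambda=1/(4\tau)$, give
$$
\gamma_0\sum_{t<T}\mathbb E\ell_t\le3\sum_{t<T}\mathbb E\,\nu[\bar h^t]+2\tau\,\mathrm{KL}(\nu\|\pi)+4\tau T\mathcal E_T .
$$
Lemma 2 also gives $\mathbb E\psi_t\le8\mathbb E\ell_t$. When Lemma 4 is summed over $t<T$, each index $s$ occurs at most $\tau$ times. Hence
$$
\sum_{t<T}\mathbb E\mathcal L_t\le10\sum_{t<T}\mathbb E\ell_t+5\tau T\mathcal E_T+3\eta T .
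$$
Combining the two bounds proves (12). ∎

For finite $\Theta$, most agents recover the parameter exactly.

**Corollary 1.** Let Assumption 1 hold, $\Theta$ be finite and $\pi(\theta_*)>0$. Suppose that in every round $\epsilon_t\le\epsilon$, $\bar h^t(\theta_*)\le\Delta$, and $\bar h^t(\theta)\ge\delta>0$ for $\theta\ne\theta_*$. Let $\phi_T$ be the fraction of agents with $\frac1T\sum_{t<T}q_i^t(\theta_*)\le1/2$. Then, almost surely,
$$
\limsup_{T\to\infty}\phi_T\le\frac2\delta\Big(\frac{45}{\gamma_0}(\Delta+\tau\epsilon)+3\eta\Big).
$$

*Proof.* Let $\nu$ be the point mass at $\theta_*$. The variables $1-1/v_i^t(\theta_*)$ and $\psi_t$ are bounded. By the martingale strong law, their time averages differ from those of their conditional means by $o(1)$ almost surely. Lemmas 3 and 4 are pathwise, so the proof of Theorem 1 bounds $\limsup\frac1T\sum_{t<T}\mathcal L_t$ by the bracket. Finally, $\frac1T\sum_{t<T}\mathcal L_t\ge\delta\phi_T/2$. ∎

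**Remark 4.** Under Assumption 1(b) this bound does not involve $N$. Consider graphs with a uniform spectral gap, such as bounded-degree expanders, and fix $M$ and $\delta$. A constant $\tau$ makes $\eta$ as small as desired. For small enough constants $\Delta,\epsilon>0$, at least 99% of the agents then identify $\theta_*$ at all large times, despite $\epsilon N$ mobile Byzantine agents.

### B. Decision Convergence

Put
$$
V_t=\frac1N\sum_i|x_i^t-x_*|^2,\qquad D_t^2=\frac1N\sum_i|x_i^t-\bar x^t|^2 .
$$
Let $\chi_i^t=q_i^t[\nabla J_i(x_*,\cdot)]-\nabla J_i(x_*,\theta_*)$ be the gradient error due to the belief, and let $B_t=\frac1N\sum_i|\chi_i^t|^2$.

**Lemma 5.** Under Assumptions 1 and 2, every sample path satisfies
$$
V_T\le\frac2{\mu T}\sum_{t<T}\Big(\frac{B_t}\mu+4\kappa R\epsilon_t\Big)+\frac{4\kappa^2}{\mu^2T}. \tag{13}
$$
If no message is forged, then also $D_t=O(1/t)$.

*Proof.* The direction in braces in (4) has norm at most $G+\kappa/2\le\kappa$. We bound from below its inner product with $x_i^t-x_*$, averaged over $i$. Put $S_t=\frac1N\sum_i|x_i^t-\bar x^t|$.

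By strong convexity and Young's inequality, the gradient terms contribute at least
$$
\frac\mu2V_t-\frac{B_t}{2\mu}+\frac1N\sum_i\nabla J_i(x_*,\theta_*)^\top(x_i^t-x_*).
$$
The last average is at least $-GS_t$, since $\nabla J(x_*,\theta_*)^\top(\bar x^t-x_*)\ge0$.

Without forgery, the sign terms contribute $\frac\kappa{2N}\sum_{i,j}w_{ij}|x_i^t-x_j^t|$, which is at least $2GS_t$ by (5). Forgery changes this by at most $2\kappa R\epsilon_t$. As the projection is nonexpansive,
$$
V_{t+1}\le(1-\mu\alpha_t)V_t+\alpha_t(B_t/\mu+4\kappa R\epsilon_t)+\kappa^2\alpha_t^2 .
$$
Multiplying by $(t+1)(t+2)$ and summing gives (13).

Now suppose there is no forgery. Repeat the computation with $\bar x^t$ in place of $x_*$, and bound the gradient terms below by $-GS_t$. With $c_1=G/\sqrt N$ and $S_t\ge D_t/\sqrt N$, we obtain
$$
D_{t+1}^2\le D_t^2-2c_1\alpha_tD_t+\kappa^2\alpha_t^2 .
$$
Thus $D_{t+1}\le D_t+\kappa\alpha_t$ always, and $D_{t+1}\le D_t-c_1\alpha_t/2$ when $D_t\ge\kappa^2\alpha_t/c_1$. Since $\sum_t\alpha_t=\infty$, the inequality $D_t\le2(\kappa+\kappa^2/c_1)\alpha_t$ holds infinitely often. Since $\alpha_{t+1}/\alpha_t\to1$, for large $t$ it passes from $t$ to $t+1$. ∎

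Define the prior complexity
$$
\mathcal K_T=-\log\pi(\Theta_T),
$$
where $\Theta_T$ is any measurable set on which $H^2(f_i(\cdot|x,\theta),f_i(\cdot|x,\theta_*))\le1/T$ for all $i$ and $x$. We can take $\mathcal K_T=\log M$ for a uniform prior on $M$ points. For a regular $n$-dimensional model, we can take $\mathcal K_T=\frac n2\log T+O(1)$.

**Theorem 2.** Let Assumptions 1–3 hold. There is a constant $C$, depending only on $\gamma,\mu,G,R,K$, such that for every $T\ge1$,
$$
\frac1N\sum_i\mathbb E|x_i^T-x_*|^2\le C\Big(\Delta_T+\tau\mathcal E_T+\eta+\frac{\tau\mathcal K_T+\tau^2}T\Big).
$$

*Proof.* Jensen's inequality, (6) and the triangle inequality for $H$ give $B_t\le2K(\mathcal L_t+\bar h^t(\theta_*))$. Let $\nu$ be $\pi$ conditioned on $\Theta_T$. Then $\mathrm{KL}(\nu\|\pi)=\mathcal K_T$ and $\nu[\bar h^t]\le2\bar h^t(\theta_*)+2/T$. Insert (12) into the expectation of (13), and use $\kappa\le8G\tau$. ∎

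In particular, suppose Assumption 1(a) holds and $\mathcal K_T=o(T)$. Then the decisions converge to the exact optimum in mean square whenever the frequency of faults tends to zero, however large the faults are.

### C. Convergence to the True Solution

The bound in Theorem 2 does not improve with $N$. We now show that, without faults, the actual error is of order $(Nt)^{-1/2}$, with almost the best constant.

Let Assumptions 1(a), 2 and 4 hold. In the lemmas and proofs we translate $\Theta$ so that $\theta_*=0$, and identify beliefs with their Lebesgue densities. Put
$$
m_i^t=q_i^t[\theta],\qquad m^t=\bar q^t[\theta],\qquad e_t=\bar q^t[|\theta|^2],\qquad \omega_i^t=\frac{q_i^t}{\sum_jq_j^t},
$$
and let $g_i^t=\nabla_\theta\log f_i(y_i^t|x_i^t,0)$ be the score. A quantity is $\tilde O(b_t)$ if, almost surely, it is $O(t^\delta b_t)$ for every $\delta>0$, uniformly in $i$ and $\theta$. Constants may now depend on the network.

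We use two standard results [21, Theorem 2.18 and Corollary 3.1].

- **(M1)** If $\xi_t$ are martingale differences and $b_t\uparrow\infty$, then $b_t^{-1}\sum_{s<t}\xi_s\to0$ almost surely on the event $\sum_tb_t^{-2}\mathbb E_t|\xi_t|^2<\infty$.
- **(M2)** Suppose a martingale difference array satisfies the conditional Lindeberg condition, and its summed conditional covariances converge in probability to a constant matrix. Then its row sums converge in law to the centered Gaussian with that covariance.

The next two lemmas are proved in Appendices A and B.

**Lemma 6.** The functions $1/\omega_i^t$ and the derivatives of $\omega_i^t$ up to order three are $\tilde O(1)$. The quantities $e_t$, $V_t$ and $m_i^t-m^t$ are $\tilde O(1/t)$. Moreover,
$$
\omega_i^t(0)=\frac1N+\tilde O(t^{-1/2}),\qquad r_i^t(0)=1-\gamma (g_i^t)^\top m^t+\tilde O(1/t).
$$

**Lemma 7.** Put $\beta=\gamma(1-\lambda/N)$, $c=1/(1-\beta)$ and $\zeta^t=\mathcal I^{-1}\bar g^t$. Then $m^t=\hat m^t+\tilde O(1/t)$, where
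$$
\hat m^0=0,\qquad \hat m^{t+1}=\hat m^t+\frac c{t+1}(\zeta^t-\hat m^t). \tag{14}
$$

Thus the network implicitly runs a stochastic Newton method on the pooled scores, with gain $c/t$ instead of the optimal $1/t$.

Let $A=\nabla_x^2J(x_*,\theta_*)$. Let $\Gamma=-A^{-1}\nabla_\theta\nabla_xJ(x_*,\theta_*)$ be the derivative of the optimal decision with respect to the parameter.

**Theorem 3.** Let Assumptions 1(a), 2 and 4 hold. For every agent $i$, $x_i^t\to x_*$ almost surely, and
$$
\sqrt{Nt}\,(m_i^t-\theta_*)\Rightarrow\mathcal N\Big(0,\frac{\mathcal I^{-1}}{1-\beta^2}\Big),\qquad \beta=\gamma\Big(1-\frac\lambda N\Big)<\gamma .
$$
Moreover, $\sqrt{Nt}\,(x_i^t-x_*)\Rightarrow\mathcal N(0,\Sigma)$ for a matrix $\Sigma$. If $\gamma\le1/2$, then
$$
\operatorname{tr}(A\Sigma)\le\tfrac43\operatorname{tr}\big(A\Gamma\mathcal I^{-1}\Gamma^\top\big).
$$

*Proof.* Almost sure convergence is contained in Lemma 6. The $\zeta^t$ are martingale differences with bounded conditional fourth moments. Their conditional covariances converge to $\mathcal I^{-1}/N$.

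Solving (14) gives $\hat m^t=\frac1t\sum_{s<t}k_{s,t}\zeta^s$. The deterministic weights $k_{s,t}$ are bounded, and tend to $cu^{c-1}$ when $s/t\to u\in(0,1)$. Since
$$
\int_0^1c^2u^{2c-2}\,du=\frac{c^2}{2c-1}=\frac1{1-\beta^2},
$$
the first limit follows from (M2) and Lemmas 6 and 7.

For the decisions, put $z^t=\bar x^t-x_*$. The projection in (4) is eventually inactive, and the sign terms cancel in the average. Taylor's formula and Lemmas 5–7 give
$$
z^{t+1}=z^t-\alpha_t\big\{A(z^t-\Gamma\hat m^t)+\tilde O(1/t)\big\},\qquad x_i^t-\bar x^t=O(1/t).
$$
Work in an orthonormal eigenbasis of $A$. For the eigenvalue $\mu_j$ put $\sigma=2\mu_j/\mu\ge2$. The $j$th coordinate has gain $\sigma/(t+2)$, so the remainder and the initial condition contribute $\tilde O(1/t)$. The rest equals $\frac1t\sum_{s<t}k'_{s,t}(\Gamma\zeta^s)_j$, with bounded weights that tend to
$$
k'(u)=\sigma c\int_u^1b^{\sigma-2}(u/b)^{c-1}\,db\qquad\text{when }s/t\to u.
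$$
By (M2) the coordinates are jointly asymptotically normal, with
$$
\Sigma_{jj}=(\Gamma\mathcal I^{-1}\Gamma^\top)_{jj}\int_0^1k'(u)^2\,du,\qquad \int_0^1k'(u)^2\,du=\frac{2\sigma^2c^2}{(2\sigma-1)(2c-1)(\sigma+c-1)} .
$$
If $\gamma\le1/2$, then $1\le c\le2$. The last ratio is at most $4/3$ exactly when
$$
2(2\sigma-1)(2c-1)(\sigma+c-1)-3\sigma^2c^2\ge0 .
$$
This quadratic in $c$ has leading coefficient $-(3\sigma-2)(\sigma-2)\le0$, so it is concave. Its values at $c=1$ and $c=2$ are $\sigma(\sigma-2)\ge0$ and $6(\sigma-1)>0$. Hence it is nonnegative on $[1,2]$. Multiply the bound on $\Sigma_{jj}$ by $\mu_j$ and sum over $j$. ∎

**Remark 5.** The matrices $\mathcal I^{-1}/(Nt)$ and $\Gamma\mathcal I^{-1}\Gamma^\top/(Nt)$ are the Cramér–Rao bounds for $\theta_*$ and $x_*$, given all $Nt$ observations taken at $x_*$. The number $\frac12\operatorname{tr}(A\Sigma)$ is the mean of the limit law of $Nt$ times the excess cost. So with $\gamma=1/2$, each agent is within a factor $4/3$ of the centralized benchmark, in both estimation and cost. A smaller $\gamma$ brings the efficiency of the estimate closer to one, at the price of a larger constant in (12).

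## IV. Examples

The following examples are analytical. They show why both design choices are needed, and that the error floor in Theorem 2 is unavoidable. Sections IV-A and IV-C use noisy cost feedback, as in [1]:
$$
X=[-1,1],\qquad J_i(x,\theta)=\tfrac12x^2+\theta(3-x),\qquad y=J_i(x,\theta_*)+\xi,\quad \xi\sim\mathcal N(0,1). \tag{15}
$$
For $\Theta\subset[-1,1]$ we have $x_*=\theta_*$, and Assumptions 2 and 3 hold with absolute constants.

### A. Log-Belief Consensus

**Proposition 1.** In (15) let $\Theta=\{-1,1\}$, $\theta_*=1$, and let $\pi$ be uniform. Under Assumption 1(a), replace (3) by averaging of log-beliefs. Use any deterministic exponents $\gamma_t>0$ and any $\lambda\in(0,1]$. For every sequence of times $t_1<t_2<\cdots$, however sparse, one forged message at each of these times makes all beliefs converge almost surely to $-1$. For $\lambda=1$, which is the rule of [1], one outlier at each of these times also suffices.

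*Proof.* Let $L_i^t=\log(q_i^t(-1)/q_i^t(1))$. Without faults, $L^{t+1}=W(L^t+\Lambda^t)$, where $|\Lambda_i^t|\le8\gamma_t(4+|\xi_i^t|)$ whatever the decisions.

A forged message at time $t_k$ can add any prescribed $R_k>0$ to one coordinate of $L^{t_k+1}$. For $\lambda=1$, a sufficiently negative outlier adds at least $R_k$ to one coordinate and nonnegative amounts to the others. After $\tau$ further rounds, this contributes at least $R_k/(2N)$ to every coordinate forever.

Choose $R_k$ so that, with probability at least $1-2^{-k}$,
$$
\frac{R_k}{2N}\ge k+\sum_{t\le t_{k+1}+\tau}8\gamma_t\big(4+\max_i|\xi_i^t|\big).
$$
By the Borel–Cantelli lemma, $L_i^t\to\infty$ for every $i$. ∎

For $t_k=2^k$ we have $\Delta_T,\mathcal E_T\to0$, so Algorithm 1 converges to $x_*$ under such attacks. Proposition 1 does not contradict the theorems of [1], which assume that there are no faults.

### B. Standard Bayesian Updates

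With $\gamma=1$, linear consensus is slow to reject a mixture of wrong parameters that imitates the true one.

**Proposition 2.** For $\gamma=1$ and any $\lambda\in(0,1]$, inequality (12) fails with any fixed constant in place of $45/\gamma_0$, even without faults.

*Proof.* Let $W=\frac12(\mathrm{Id}+\mathbf 1\mathbf 1^\top/N)$, so that $\tau=1$ and $\eta=0$. Put $\delta=1/N\le1/2$. Let $\pi$ be uniform on $\{-1,0,1\}$ and $\theta_*=0$. Take independent observations $y\in\{-1,1\}$ with $f_i(y|x,\theta)=(1+\delta\theta y)/2$.

The local update changes the belief mean $m_i^t$ by
$$
\frac{\lambda\delta\,y_i^t\operatorname{Var}_{q_i^t}(\theta)}{1+\delta m_i^ty_i^t}.
$$
These increments are conditionally independent and bounded by $2\delta$. Their conditional means are $-c_im_i^t$ with $0\le c_i\le2\delta^2$. By induction $|m_i^t-m^t|\le4\delta$, and so
$$
\mathbb E_t(m^{t+1})^2\le(m^t)^2+16\delta^3+4\delta^4+4\delta^2/N .
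$$
Hence $\mathbb E(m_i^t)^2\le C(\delta^3t+\delta^2)$. Also $\mathbb E_tr_i^t(0)=1/(1-\delta^2(m_i^t)^2)$, which gives
$$
\mathbb E\bar q^t(0)\le\tfrac13+C(\delta^5t^2+\delta^4t).
$$
For large $N$ this is at most $1/2$ for all $t\le T=\lceil N^{9/4}\rceil$. Since $\bar h^t(\pm1)\ge\delta^2/8$, the left side of (12) is at least $N^{-2}/16$. With $\nu$ the point mass at $0$, the bracket on the right is at most $N^{-9/4}\log3$. Let $N\to\infty$. ∎

### C. Limits for All Algorithms

**Proposition 3.** Consider any algorithm that communicates only along the edges of the graph, and any $T$. There are instances satisfying Assumptions 1(a), 2 and 3, with absolute constants $\mu,G,R,K$, such that:

(i) for any given $\Delta\in(0,1]$, no message is forged, $\Delta_T\le\Delta$, and $\mathbb EV_T\ge\Delta/2$;

(ii) for any given $k\ge2$ dividing $N$ and any $F\le N/(2k)$, the model is correct, $\tau=192k$, there are $F$ Byzantine agents, and $\mathbb EV_T\ge\tau F/(1536N)$.

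*Proof.* (i) In (15) let $\Theta=\{\pm\sqrt{\Delta/2}\}$, and generate the data with parameter $0$. For either choice of $\theta_*$ we have $\Delta_T\le2\theta_*^2=\Delta$, and the decisions have the same law. So the mean squared error is at least $\Delta/2$ for one of the two choices.

(ii) Split the agents into cliques of size $k$. Choose one delegate in each, and join all delegates to each other. Let $P_1$ average within cliques. Let $P_2$ average among delegates and fix the other coordinates. Put $W=\frac12\mathrm{Id}+\frac14P_1+\frac14P_2$.

Entrywise, $W^3\ge P_1P_2P_1/64\ge1/(64kN)$. It follows that every entry of $W^{192k}$ is at least
$$
\frac1N\Big(1-\Big(1-\frac1{64k}\Big)^{64k}\Big)\ge\frac1{2N}.
$$

Make $F$ delegates Byzantine. Give all agents in their cliques the cost $x^2/2$, and give the others the cost in (15) with $\Theta=\{-1,1\}$. Then $x_*=(1-kF/N)\theta_*$, so $|x_*|\ge1/2$. Let the Byzantine delegates send messages that do not depend on $\theta_*$. The decisions of the $F(k-1)$ honest agents behind them then have the same law under both parameters. For one of the two parameters,
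$$
\mathbb EV_T\ge\frac{F(k-1)}{4N}\ge\frac{kF}{8N}=\frac{\tau F}{1536N}.\qquad∎
$$

## V. Conclusion

Fractional Bayesian learning becomes robust when damped posteriors are averaged linearly. The resulting algorithm handles continuous parameters, misspecified observations and mobile Byzantine agents on every connected graph. Its error floor has the optimal worst-case order. Without faults and with exponent $1/2$, it is asymptotically within a factor $4/3$ of the centralized benchmark.

Several questions remain. The $1/T$ terms in Theorems 1 and 2 are not claimed to be optimal, and the gain from having $N$ agents is proved only asymptotically. The algorithm uses a bound on the mixing time. For continuous parameters it exchanges exact beliefs, and efficient finite representations remain to be studied.

## References

[1] Y. Yang, J. Lei, G. Wen and Y. Hong, "Distributed fractional Bayesian learning for adaptive optimization," arXiv:2404.11354, 2024.

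[2] M. Wu, S. Amin and A. Ozdaglar, "Convergence and stability of coupled belief–strategy learning dynamics in continuous games," arXiv:2206.05637, 2022.

[3] T. Liu, Y. Lin and E. Zhou, "Bayesian stochastic gradient descent for stochastic optimization with streaming input data," arXiv:2202.07581, 2022.

[4] A. Jadbabaie, P. Molavi, A. Sandroni and A. Tahbaz-Salehi, "Non-Bayesian social learning," *Games Econ. Behav.*, vol. 76, 2012.

[5] X. Zhao and A. H. Sayed, "Learning over social networks via diffusion adaptation," *Proc. Asilomar Conf. Signals, Systems and Computers*, 2012.

[6] A. Lalitha, T. Javidi and A. D. Sarwate, "Social learning and distributed hypothesis testing," *IEEE Trans. Inf. Theory*, vol. 64, 2018.

[7] A. Nedić, A. Olshevsky and C. A. Uribe, "Fast convergence rates for distributed non-Bayesian learning," *IEEE Trans. Autom. Control*, vol. 62, 2017.

[8] B. Wu and C. A. Uribe, "Frequentist guarantees of distributed (non)-Bayesian inference," arXiv:2311.08214, 2023.

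[9] M. Kayaalp, Y. İnan, E. Telatar and A. H. Sayed, "On the arithmetic and geometric fusion of beliefs for distributed inference," *IEEE Trans. Autom. Control*, vol. 69, 2024.

[10] L. Su and N. H. Vaidya, "Defending non-Bayesian learning against adversarial attacks," *Distrib. Comput.*, vol. 32, 2019.

[11] A. Mitra, J. A. Richards and S. Sundaram, "A new approach to distributed hypothesis testing and non-Bayesian learning: Improved learning rate and Byzantine resilience," *IEEE Trans. Autom. Control*, vol. 66, 2021.

[12] C. Dwork, D. Peleg, N. Pippenger and E. Upfal, "Fault tolerance in networks of bounded degree," *SIAM J. Comput.*, vol. 17, 1988.

[13] E. Upfal, "Tolerating a linear number of faults in networks of bounded degree," *Inf. Comput.*, vol. 115, 1994.

[14] Y. Baraud and L. Birgé, "Robust Bayes-like estimation: Rho-Bayes estimation," *Ann. Statist.*, vol. 48, 2020.

[15] E. M. Khribch and P. Alquier, "Robust Bayesian inference via variational approximations of generalized rho-posteriors," arXiv:2601.07325, 2026.

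[16] A. Bhattacharya, D. Pati and Y. Yang, "Bayesian fractional posteriors," *Ann. Statist.*, vol. 47, 2019.

[17] M. A. Newton, "On a nonparametric recursive estimator of the mixing distribution," *Sankhyā A*, vol. 64, 2002.

[18] L. Orseau, T. Lattimore and S. Legg, "Soft-Bayes: Prod for mixtures of experts with log-loss," *Proc. Algorithmic Learning Theory*, 2017.

[19] W. Ben-Ameur, P. Bianchi and J. Jakubowicz, "Robust distributed consensus using total variation," *IEEE Trans. Autom. Control*, vol. 61, 2016.

[20] J. Peng, W. Li and Q. Ling, "Byzantine-robust decentralized stochastic optimization over static and time-varying networks," *Signal Process.*, vol. 183, 2021.

[21] P. Hall and C. C. Heyde, *Martingale Limit Theory and Its Application*, Academic Press, 1980.

## Appendix A. Proof of Lemma 6

Put $Z_t=1+\max_iZ_i(y_i^t,x_i^t)$. The Borel–Cantelli lemma gives $Z_t=O(\sqrt{\log t})$ almost surely. For every constant $C$ we thus have $e^{CZ_t}=\tilde O(1)$, and Assumption 4 gives $\mathbb E_te^{CZ_t}=O(1)$. Also $3/4\le v_i^t\le e^{CZ_t}$, and the derivatives of $r_i^t$ and $\log v_i^t$ up to order three are bounded by $e^{CZ_t}$.

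*Step 1: the ratios of beliefs are smooth.* For each $\theta$ we have $q^{t+1}=W\operatorname{diag}(v^t)q^t$. By Assumption 1(a),
$$
\tfrac12(3/4)^\tau\,\bar q^{t-\tau}\le q_i^t\le\tilde O(1)\,\bar q^{t-\tau}.
$$
Therefore $1/\omega_i^t=\tilde O(1)$.

The stochastic matrices $P_{ij}^t=w_{ij}v_j^tq_j^t/q_i^{t+1}$ then satisfy $P_{ij}^t\ge w_{ij}/\tilde O(1)$. So any product of $\tau$ consecutive such matrices before time $t$ contracts the oscillation $\max_i-\min_i$ by a factor $1-1/\tilde O(1)$.

Let $\varphi_i^t=\log q_i^t$, so that $\varphi_i^{t+1}=\log\sum_jw_{ij}\exp(\varphi_j^t+\log v_j^t)$. A partial derivative $\partial$ of order $k\le3$ satisfies
$$
\partial\varphi^{t+1}=P^t(\partial\varphi^t+\partial\log v^t)+F_k^t .
$$
Here $F_1^t=0$. For $k=2,3$, the entries of $F_k^t$ are sums of covariances and third central moments, under the rows of $P^t$, of lower-order derivatives of $\varphi^t+\log v^t$. They are bounded by a polynomial in the oscillations of those derivatives.

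All oscillations vanish at $t=0$. Induction on $k$ and the contraction show that the oscillation of $\partial\varphi^t$ is $\tilde O(1)$. Since $\omega_i^t=1/\sum_je^{\varphi_j^t-\varphi_i^t}$, its derivatives up to order three are $\tilde O(1)$.

*Step 2: the beliefs concentrate.* By Assumption 4, $e_t\le K\mathcal L_t$. Apply Theorem 1 with $\nu$ equal to $\pi$ conditioned on the ball of radius $T^{-1/2}$. This gives $\mathbb E\sum_{t<T}e_t=O(\log T)$. Markov's inequality and the Borel–Cantelli lemma along $T=2^k$ yield
$$
\sum_{s<t}e_s=\tilde O(1). \tag{16}
$$
Since $B_t\le Ce_t$, (13) gives $V_t=\tilde O(1/t)$.

Let $a_i(\theta)=(f_i(y_i^t|x_i^t,\theta)/f_i(y_i^t|x_i^t,0))^\gamma$. Taylor's formula and $q_i^t[|\theta|^2]\le Ne_t$ give
$$
r_i^t(0)=1/q_i^t[a_i]=1-\gamma(g_i^t)^\top m_i^t+O(e^{CZ_t}e_t). \tag{17}
$$
Write
$$
r_i^t=a_i+(r_i^t(0)-1)+(\sqrt{a_i}-1)(\sqrt{a_i}+1)(r_i^t(0)-1).
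$$
Using (7), (17), $\mathbb E_tg_i^t=0$ and the Cauchy–Schwarz inequality,
$$
\mathbb E_tr_i^t\le1-2\gamma_0h_i^t+Ce_t+C\sqrt{h_i^te_t}\le1-\gamma_0h_i^t+C'e_t .
$$
The average belief evolves by
$$
\bar q^{t+1}=\Psi^t\bar q^t,\qquad \Psi^t=1+\lambda\sum_i\omega_i^t(r_i^t-1). \tag{18}
$$
Put $\underline\omega_t=\min_{i,\theta}\omega_i^t(\theta)$. As $\bar h^t(\theta)\ge|\theta|^2/K$, there is $c_2>0$ with $\mathbb E_t\Psi^t(\theta)\le\exp(-c_2\underline\omega_t|\theta|^2+C'e_t)$. Hence
$$
\int_\Theta\bar q^t(\theta)\exp\Big(\sum_{s<t}\big(c_2\underline\omega_s|\theta|^2-C'e_s\big)\Big)\,d\theta
$$
is a nonnegative supermartingale, and is almost surely bounded. By Jensen's inequality and (16), $e_t\sum_{s<t}\underline\omega_s=\tilde O(1)$. Step 1 now gives $e_t=\tilde O(1/t)$.

*Step 3: the remaining estimates.* Since $q_i^t=N\omega_i^t\bar q^t$, we have
$$
m_i^t-m^t=N\operatorname{Cov}_{\bar q^t}(\omega_i^t,\theta)=\tilde O(1/t).
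$$
Inserting this into (17) gives the expansion of $r_i^t(0)$. In particular $v_i^t(0)=1+\tilde O(t^{-1/2})$, so $\omega^{t+1}(0)=W\omega^t(0)+\tilde O(t^{-1/2})$. The entries of $\omega^t(0)$ sum to one and $\rho_w<1$. Therefore $\omega_i^t(0)=1/N+\tilde O(t^{-1/2})$. ∎

## Appendix B. Proof of Lemma 7

Let $U_t$ and $Q_t$ be the gradient and the Hessian of $\log\bar q^t$ at $0$. By (18), their increments are the corresponding derivatives of $\log\Psi^t$. In the next two steps, all functions are evaluated at $0$ and the time index is omitted where possible. We use
$$
\nabla r_i=\gamma r_ig_i,\qquad \nabla^2r_i=r_i\big(\gamma\nabla^2\log f_i+\gamma^2g_ig_i^\top\big).
$$
Put $\mathcal I^t=\frac1N\sum_i\mathcal I_i(x_i^t)$, which equals $\mathcal I+\tilde O(t^{-1/2})$ by Lemma 6. The score identities and conditional independence give
$$
\mathbb E_t\frac1N\sum_ig_ig_i^\top=-\mathbb E_t\frac1N\sum_i\nabla^2\log f_i=\mathcal I^t,\qquad \mathbb E_t\,\bar g\bar g^\top=\mathcal I^t/N .
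$$

*Step 1: the gradient.* By Lemma 6, $\Psi=1-\lambda\gamma\bar g^\top m+\tilde O(1/t)$. Dividing $\nabla\Psi=\lambda\sum_i\big(\omega_i\nabla r_i+(r_i-1)\nabla\omega_i\big)$ by $\Psi$ gives
$$
\begin{aligned}
\nabla\log\Psi={}&\lambda\gamma\bar g+\lambda\gamma\sum_i\Big\{\Big(\omega_i-\frac1N\Big)g_i-(g_i^\top m)\nabla\omega_i\Big\}\\
&-\lambda\gamma^2\Big(\frac1N\sum_ig_ig_i^\top-\lambda\bar g\bar g^\top\Big)m+\tilde O(1/t).
\end{aligned}
$$
The second term has conditional mean zero. The third has conditional mean $-\lambda\gamma\beta\mathcal I^tm=-\lambda\gamma\beta\mathcal Im+\tilde O(1/t)$. Both have conditional second moment $\tilde O(1/t)$, so by (M1) their centered sums are $\tilde O(1)$. Thus
$$
U_t=\lambda\gamma\sum_{s<t}(\bar g^s-\beta\mathcal Im^s)+\tilde O(1). \tag{19}
$$

*Step 2: the Hessian.* In the same way,
$$
\begin{aligned}
\nabla^2\log\Psi={}&\frac\lambda N\sum_i\big(\gamma\nabla^2\log f_i+\gamma^2g_ig_i^\top\big)-\lambda^2\gamma^2\bar g\bar g^\top\\
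&+\lambda\gamma\sum_i\big(g_i\nabla\omega_i^\top+\nabla\omega_i\,g_i^\top\big)+\tilde O(t^{-1/2}).
\end{aligned}
$$
The explicit terms have total conditional mean $-\lambda\gamma(1-\beta)\mathcal I^t$ and conditional second moment $\tilde O(1)$. By (M1),
$$
Q_t=-\lambda\gamma(1-\beta)\,t\,\mathcal I+\tilde O(\sqrt t). \tag{20}
$$

*Step 3: from derivatives to the mean.* By (18) and Lemma 6, the derivatives of $\log\bar q^t$ of orders one to three are $\tilde O(t)$ on $\Theta$. Let $\vartheta$ be a smooth function supported in the interior of $\Theta$ and equal to one near $0$. Then $|1-\vartheta|+|\nabla\vartheta|\le C|\theta|^2$, and
$$
\vartheta(\theta)\nabla\log\bar q^t(\theta)=U_t+Q_t\theta+\tilde O(t)|\theta|^2 .
$$
Integration by parts gives $\bar q^t[\vartheta\nabla\log\bar q^t]=-\bar q^t[\nabla\vartheta]=O(e_t)$. Since $e_t=\tilde O(1/t)$, it follows that $U_t+Q_tm^t=\tilde O(1)$. Insert (19) and (20), and use $|m^t|\le\sqrt{e_t}$:
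$$
(1-\beta)\,t\,m^t+\beta\sum_{s<t}m^s=\sum_{s<t}\zeta^s+\tilde O(1). \tag{21}
$$

By induction, the sequence $\hat m^t$ in (14) satisfies (21) with no remainder. Hence $Y_t=\sum_{s<t}(m^s-\hat m^s)$ obeys
$$
Y_{t+1}=\Big(1-\frac{c-1}t\Big)Y_t+\tilde O(1/t).
$$
As $c>1$, this gives $Y_t=\tilde O(1)$. Therefore $m^t-\hat m^t=Y_{t+1}-Y_t=\tilde O(1/t)$. ∎
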